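# PreSC: A Near-Optimal Buffer–Sample Trade-off for Sampling-Based GNN Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a Graph Neural Network (GNN) with neighbor sampling is a multi-level Stochastic Compositional Optimization (SCO) problem. The fastest SCO algorithms reach an $\epsilon$-stationary point with $O(\epsilon^{-3})$ samples, but they keep an estimate for every node. SpSC replaces this table by a buffer whose size does not depend on the graph. Its guarantee needs $O(\epsilon^{-4})$ samples and a buffer of order $\epsilon^{-2}\log(1/\epsilon)$ chunks. We give an algorithm that, for fixed depth and chunk size, uses $\tilde O(t)$ chunks and $O(\epsilon^{-3})+\tilde O(\epsilon^{-4}/t^2)$ samples. A polylogarithmic buffer therefore recovers the rate of SpSC, and $\tilde O(\epsilon^{-1/2})$ chunks give the optimal rate $O(\epsilon^{-3})$. We need neither vanishing variance, nor bounded moving averages, nor higher-order smoothness. We also prove a lower bound that matches the whole trade-off up to logarithmic factors when a sample touches logarithmically many nodes.

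## 1 Introduction

A GNN computes the representation of a node from those of its neighbors, one layer after another (Kipf & Welling, 2017). On large graphs the neighbors are sampled (Hamilton et al., 2017; Zou et al., 2019). Each sampled aggregation is unbiased, but the nonlinear layers above it make the gradient biased.

SCO algorithms control this bias by tracking the output of every layer (Cong et al., 2021). With variance reduction they need $O(\epsilon^{-3})$ samples (Zhang & Xiao, 2021; Jiang et al., 2022a), which is optimal under mean-square smoothness (Arjevani et al., 2023). Their memory grows with the graph. SpSC (Anonymous, 2022) retains only the nodes seen in the last $t$ iterations. Its analysis gives the slower rate $O(\epsilon^{-4})$, and only when $t$ is at least of order $\epsilon^{-2}\log(1/\epsilon)$. This leaves open how fast one can train with a buffer of a given size.

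We answer this question with a Prefetched Stochastic Compositional (PreSC) gradient method. It keeps moving averages only for frequently sampled nodes. The rest of its buffer holds rows that *future* samples will read, and those rows are estimated together from one shared stream of samples. With $\tilde O(t)$ chunks of $m$ rows each, PreSC needs

$$O(\epsilon^{-3})+\tilde O\Big(\min\Big\{\frac1t,\frac m{t^2}\Big\}\,\epsilon^{-4}\Big)$$

samples. Here and below, $\tilde O$ hides powers of $\log(1/\epsilon)$.

We then show that the exponent of $t$ in $m/t^2$ cannot be improved. The lower bound covers every eviction rule. It also covers arbitrary algorithms with a bounded number of bits of memory.

## 2 Background and Motivation

We first write the forward and backward passes as one system of equations, and then describe how it is sampled.

### 2.1 GNN Computation

Consider a graph with $N$ nodes and a $T$-layer GNN with weights $\theta$. The aggregated features $y^{(l)}\in\mathbb R^{N\times d_l}$ and the loss are

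$$y^{(l)}=f^{(l)}(\theta,y^{(l-1)})\quad(1\le l\le T),\qquad F(\theta)=f^{(T+1)}(\theta,y^{(T)}).\tag{1}$$

The input features are part of the functions, so $y^{(0)}$ is empty. We write $\nabla f$ for the transposed Jacobian. Arrays carry the Euclidean norm and linear maps the operator norm. With $\lambda^{(T+1)}=1$, the backward pass is

$$\lambda^{(l)}=\nabla_yf^{(l+1)}(\theta,y^{(l)})\lambda^{(l+1)},\qquad g=\sum_{l=1}^{T+1}\nabla_\theta f^{(l)}(\theta,y^{(l-1)})\lambda^{(l)}.\tag{2}$$

A *state* is a tuple $z=(y^{(1)},\dots,y^{(T)},\lambda^{(T)},\dots,\lambda^{(1)},g)$ of $n=2T+1$ blocks. The *row* of a node consists of all entries indexed by that node.

Equations (1) and (2) have the form $z=\phi(\theta,z)$, where each block of $\phi$ depends only on earlier blocks of $z$. The unique solution $z^\star(\theta)$ has last block $\nabla F(\theta)$.

### 2.2 Neighbor Sampling as Stochastic Compositional Optimization

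A *sample* $\xi$ consists of the sampled neighbors at all layers and the mini-batch for the loss. It defines continuously differentiable functions $f^{(l)}_\xi$. Substituting them in (1) and (2) gives a map $\phi_\xi$. Samples are i.i.d.

Samples are sparse. Each has a node set $I(\xi)$ with $|I(\xi)|\le m$. Every $f^{(l)}_\xi$ reads only the feature rows in $I(\xi)$, and for $l\le T$ its output vanishes outside $I(\xi)$. A *chunk* is $m$ rows. The inclusion probabilities $p_v=\Pr(v\in I(\xi))$ satisfy $\sum_vp_v\le m$.

The node set is visible when the sample is drawn, and the sample can be evaluated later. Each sample is evaluated in at most one *call*, which returns the values and gradients of each $f^{(l)}_\xi$ at up to three points. We count the samples drawn. The goal is an output with $\mathbb E\|\nabla F(\theta)\|^2\le\epsilon^2$.

The analysis of SpSC uses only the sparsity of the output. We also use the sparsity of the input and the possibility of postponing a call. Neighbor sampling provides both.

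### 2.3 The Buffer Requirement of Sparse Moving Averages

SpSC averages with weight $\beta$ and discards a row after $t$ idle iterations. Its Theorems 1 and 2 give the rate $O(K^{-1/2})$ after $K$ iterations when $\beta\asymp K^{-1/2}$ and $(1-\beta)^{2(t-1)}$ is $O(\beta^4)$ or $O(\beta^3)$, respectively. Both conditions require $t\gtrsim\sqrt K\log K$. Both theorems assume that the moving averages stay bounded, and the first also assumes a sampling variance of order $\beta$.

The buffer is large because a row must decay almost to zero before it is discarded. Meanwhile the row occupies memory whether or not any sample will read it.

## 3 Prefetched Stochastic Compositional Gradient Descent

Fix an integer $t\ge1$. Choose a set of at most $4mt$ *heavy* nodes that contains every $v$ with $p_v>1/(2t)$. There are at most $2mt$ such $v$. The other nodes are *light*. Let $P$ project a state onto its heavy rows and its $g$ block, and let $Q$ project onto its light rows.

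A light row is seldom read, so an error in it has a small effect. It is also seldom written, so it moves slowly with $\theta$. Together these facts let an estimate of a light row wait $t$ iterations before it is used.

**The sampled map.** We first modify $\phi_\xi$ so that large sampled Jacobians cannot amplify errors in light rows. Write $h=Pz$ and $a=Qz$. Put $D=\max\{1,V,C^T\}$, with $C$ and $V$ as in the assumptions below. Define two clipped states:

- $\bar h$ is $h$ with each $\lambda$ block projected onto the ball of radius $D$.
- $\bar a$ is $a$ restricted to $I(\xi)$, with each block then projected onto that ball.

Let $A_\xi(\theta,h)$ be the linear map that sends a state with light part $a$ to the state whose $y^{(l)}$, $\lambda^{(l)}$ and $g$ blocks are

$$\nabla_yf^{(l)}_\xi(\theta,h_y^{(l-1)})^\top a_y^{(l-1)},\qquad \nabla_yf^{(l+1)}_\xi(\theta,h_y^{(l)})\,a_\lambda^{(l+1)},\qquad \sum_{l=1}^{T}\nabla_\theta f^{(l)}_\xi(\theta,h_y^{(l-1)})\,a_\lambda^{(l)}.$$

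Its $y^{(1)}$ and $\lambda^{(T)}$ blocks are zero. For a *bundle* $\omega=(\xi,\zeta_1,\dots,\zeta_T)$ of independent samples, define

$$r_\xi=\phi_\xi(\theta,\bar h+\bar a)-A_\xi\bar a,\qquad \psi_\omega(\theta,z)=r_\xi+\sum_{i=1}^TA_{\zeta_i}\cdots A_{\zeta_1}r_\xi,\tag{3}$$

with every $A$ evaluated at $(\theta,h)$. Let $G=\mathbb E\psi_\omega$, $z^0(\theta)=0$ and $z^s(\theta)=G(\theta,z^{s-1}(\theta))$. Lemma 3 shows that $z^n=z^\star$. The algorithm tracks $Pz^s(\theta)$ for the *stages* $s=1,\dots,n$.

**Packets.** Light rows enter through a randomized multilevel Monte Carlo correction. Fix a batch size $b=2^J$ with $J\ge1$, and put

$$\mu=\min\{t,(T+1)m\log_2(8mt)\},\qquad B_j=\frac{2^jt}{4J\mu},\qquad \pi_j=\frac{2^{-j}}{1-2^{-J}}.$$

Fix an *anchor* $(\tilde\theta,\tilde h^0,\dots,\tilde h^n)$, consisting of weights and heavy parts with $\tilde h^0=0$. Starting from $X^0=0$, we define random states $X^s$ and packets recursively. A stage-$s$ *packet* $\Pi=(\omega,j,U,U')$ has the following law.

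1. Draw a bundle $\omega$ and, independently, $j\in\{1,\dots,J\}$ with probability $\pi_j$.
2. Draw a $\mathrm{Poisson}(B_j)$ number of independent copies $X_i$ of $X^{s-1}$, with independent fair bits $\sigma_i$.
3. Set $U=B_j^{-1}\sum_iX_i$. Set $U'=2B_j^{-1}\sum_i\sigma_iX_i$ if $j\ge2$, and $U'=0$ if $j=1$. Keep only their rows in $I(\xi)$.

The packet defines a correction and the next random state:

$$\delta_\Pi(\theta,h)=\frac{\psi_\omega(\theta,h+U)-\psi_\omega(\theta,h+U')}{\pi_j},\qquad X^s=Q\big[\psi_\omega(\tilde\theta,\tilde h^{s-1})+\delta_\Pi(\tilde\theta,\tilde h^{s-1})\big].\tag{4}$$

Building packets one at a time would waste most of the $X_i$, since few of them meet $I(\xi)$. Section 4 gives a *generator* that builds $t$ packets from a shared stream and keeps them exactly independent.

**The update.** Iterations are grouped into epochs of length $t$. At the first iteration $k$ of an epoch, we start $n$ new independent generators, one per stage, with anchor $(\theta_{k-1},h^0_{k-1},\dots,h^n_{k-1})$. The first epoch uses the anchor $(\theta_0,0,\dots,0)$.

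In iteration $k$, set $h^0_k=0$ and do the following for $s=1,\dots,n$. Let $\hat\psi$ be the average of $P\psi_\omega$ over $b$ fresh bundles. Let $\hat\delta$ be the average of $P\delta_\Pi$ over the next $b$ packets of generator $s$. Set

$$u^s_k=\hat\psi(\theta_k,h^{s-1}_k)+\Big(1-\frac1b\Big)\big(u^s_{k-1}-\hat\psi(\theta_{k-1},h^{s-1}_{k-1})\big),\tag{5}$$

$$h^s_k=u^s_k+\hat\delta(\theta_k,h^{s-1}_k).\tag{6}$$

The second term of (5) is omitted at $k=0$. Finally, set $\theta_{k+1}=\theta_k-\alpha g_k$, where $g_k$ is the $g$ block of $h^n_k$.

We analyze the method under the following assumptions, imposed for all layers and all arguments $x=(\theta,y)$ and $x'$.

**Assumption 1.** $\mathbb E\big[\|\nabla f^{(l)}_\xi(x)-\nabla f^{(l)}_\xi(x')\|^2\mid I(\xi)\big]\le L^2\|x-x'\|^2$.

**Assumption 2.** $\mathbb E\|\nabla f^{(l)}_\xi(x)\|^2\le C^2$.

**Assumption 3.** $\mathbb Ef^{(l)}_\xi(x)=f^{(l)}(x)$ and $\mathbb E\nabla f^{(l)}_\xi(x)=\nabla f^{(l)}(x)$.

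**Assumption 4.** $\mathbb E\|f^{(l)}_\xi(x)-f^{(l)}(x)\|^2\le V^2$ for $l\le T$.

These follow from the hypotheses of either SpSC theorem, with its variance bound read in the squared form that its proofs use. We also assume that $\Delta=F(\theta_0)-\inf F$ is finite. The letter $c$ denotes constants depending only on $T,L,C,V$, which may change from line to line.

**Theorem 1.** *Let Assumptions 1–4 hold, and put $\nu=\mu J^2/t^2$ and $\bar\nu=\nu(1+\nu)^{2T-1}$. There is a step size $\alpha>0$, depending only on $T,L,C,V$, such that for all integers $t,J,K\ge1$,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(\theta_k)\|^2\le c\Big(\frac{1+\Delta}K+\frac1{b^2}+\frac{\bar\nu}b\Big).\tag{7}$$

*PreSC draws at most $cb(K+t)$ samples in expectation. At every moment it holds at most $c\,(t+(t-1)J)$ chunks and pending samples, and at most $c$ vectors of the size of $\theta$.*

To read off the sample complexity, let $\epsilon$ be small, $\Lambda=\log_2(1/\epsilon)$ and $t\le\epsilon^{-2}$, and treat $\Delta$ as a constant. Take $K\asymp\epsilon^{-2}$ and output a uniformly random iterate. Take the least $J$ for which the last two terms of (7) contribute at most $\epsilon^2/2$.

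Since $\nu\le J^2$, we have $J=O(\Lambda)$. Minimality gives $b=O(\epsilon^{-1}+\bar\nu\epsilon^{-2})$. Also $\mu=O(\min\{t,m\Lambda\})$. The expected number of samples is therefore

$$O(\epsilon^{-3}+\bar\nu\epsilon^{-4}),\qquad\text{where}\quad \nu=O\big(\min\{\Lambda^2/t,\ m\Lambda^3/t^2\}\big).\tag{8}$$

Three choices of $t$ are of particular interest.

- With $t=1$, a constant number of chunks gives $\tilde O(\epsilon^{-4})$ samples.
- With $t=\lceil\Lambda^2\rceil$, a buffer of $O(\Lambda^3)$ chunks gives $O(\epsilon^{-4})$ samples.
- With $t=\big\lceil\min\{\Lambda^2/\epsilon,\sqrt{m\Lambda^3/\epsilon}\}\big\rceil$, a buffer of $\tilde O(\sqrt{m/\epsilon})$ chunks gives $O(\epsilon^{-3})$ samples.

**Optimality of the trade-off.** We consider two kinds of randomized algorithms in the model of Section 2.2. Both may read their random seed, a clock and the node sets of all samples for free.

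An *$M$-row algorithm* has a set of at most $M$ resident nodes, initially empty. Its queried features vanish outside this set. A node can become resident only in a call whose answer has a nonzero entry indexed by that node. Arithmetic is exact and all other memory is unlimited. SpSC and PreSC are of this kind.

An *$Md$-bit algorithm* keeps at most $Md$ bits between calls, where $d$ is the feature width. It is otherwise arbitrary, and may for example sketch or quantize the table.

**Theorem 2.** *There are absolute constants $c_0,c_1,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $M\ge1$, $m\ge3$ and $d=\lceil\epsilon^{-3}\rceil$. Suppose that an $M$-row or $Md$-bit algorithm achieves $\mathbb E\|\nabla F\|^2\le\epsilon^2$ on every instance of Assumptions 1–4 with $T=1$, feature width and weight dimension $d$, and $L,C,V,\Delta\le c_0$. Then on some such instance its expected number of samples is at least*

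$$c_1\Big(\epsilon^{-3}+\frac{\epsilon^{-4+8/(m-2)}}{M^2}\Big).\tag{9}$$

The first term is the bound of Arjevani et al. (2023). The second is new.

If $m\ge2+\Lambda$, then $\epsilon^{8/(m-2)}\ge2^{-8}$. So for $2+\Lambda\le m\le\Lambda^{O(1)}$ and $M\ge cm$, the two theorems determine the sample complexity of $M$-row algorithms:

$$\tilde\Theta\big(\epsilon^{-3}+\epsilon^{-4}/M^2\big).$$

In this regime, $\tilde\Theta(\epsilon^{-1/2})$ rows are necessary and sufficient for the optimal rate.

## 4 Implementation Details

Algorithm 1 describes a stage-$s$ generator. It owns $J$ queues, initially empty, and a private stage-$(s-1)$ generator. The private generator supplies copies of $X^{s-1}$ through (4). For $s=1$ these copies are zero and cost nothing.

**Algorithm 1: serving one packet request at stage $s$.**

1. Draw $j$ with probability $\pi_j$. If queue $j$ is nonempty, go to step 6.
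2. Draw bundles $\omega_1,\dots,\omega_t$, with first samples $\xi_1,\dots,\xi_t$. Give each *slot* $i\le t$ two accumulators $U_i=U_i'=0$.
3. Let $\ell$ be the largest number of sets $I(\xi_i)$ that share a light node, or $1$ if they contain no light node. Put $\chi=\min\{t,(T+1)m\ell\}$.
4. Repeat the following a $\mathrm{Poisson}(\chi B_j)$ number of times.
   - Obtain the next copy $X$ of $X^{s-1}$. Draw a fair bit $\sigma$ and a uniform label $\iota\in\{1,\dots,\chi\}$.
   - List in increasing order the slots $i$ with $X|_{I(\xi_i)}\ne0$.
   - If the list has an $\iota$-th entry $i$, add $X|_{I(\xi_i)}/B_j$ to $U_i$. If also $j\ge2$, add $2\sigma X|_{I(\xi_i)}/B_j$ to $U'_i$.
5. Put the packets $(\omega_i,j,U_i,U_i')$, $i=1,\dots,t$, in queue $j$.
6. Remove and return the first packet of queue $j$.

Each copy of $X$ goes to at most one slot. This matters because the packets of one refill are used in different iterations. If they shared noise, a later packet would be correlated with the weights at which it is evaluated.

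There are $O(T^2)$ generators, counting the private ones. Each holds at most $t+(t-1)J$ packets, and a packet consists of two chunks and one bundle. The averages in (5) and (6) are accumulated one term at a time. The moving averages, the current and previous heavy parts, and the anchor take $O(Tt)$ chunks and $O(T)$ weight vectors. This proves the memory claim of Theorem 1. By (3)–(5), each sample is evaluated once, at no more than three points.

If the $p_v$ are unknown, a pilot run finds the heavy nodes. Draw $n_0=\lceil16t\ln(2mt/\varrho)\rceil$ node sets. By the Chernoff bound, with probability at least $1-\varrho$, every node with $p_v>1/(2t)$ occurs at least $n_0/(4t)$ times. The algorithm of Misra & Gries (1982) with $k$ counters retains every item that makes up more than a fraction $1/(k+1)$ of a stream. Thus $k=4mt$ counters suffice, and Theorem 1 holds conditionally on the success of the pilot run.

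## 5 Evaluation

Our evaluation compares proved guarantees, and we report no experiments. Table 1 lists the bounds for fixed $m$ and $T$, each under the assumptions of its own paper.

Table 1: Cost of reaching an $\epsilon$-stationary point.

| Method | Samples | Stored features |
|---|---|---|
| SpSC, Theorem 1 (variance reduced by batching) | $O(\epsilon^{-6})$ | $O(\epsilon^{-2}\Lambda)$ batches |
| SpSC, Theorem 2 | $O(\epsilon^{-4})$ | $O(\epsilon^{-2}\Lambda)$ chunks |
| Chen et al. (2021); Jiang et al. (2026) | $O(\epsilon^{-4})$ | full table |
| Zhang & Xiao (2021); Jiang et al. (2022a) | $O(\epsilon^{-3})$ | full table |
| SGD with the estimator of Şen et al. (2026) | $\tilde O(\epsilon^{-4})$ | none between iterations |
| **PreSC, general $t$** | $O(\epsilon^{-3})+\tilde O(\epsilon^{-4}/t^2)$ | $O(t\Lambda)$ chunks |
| **PreSC at the optimal rate** | $O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-1/2})$ chunks |

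The results have the following limits.

- As for SpSC, the constants can be exponential in the depth. The bounds are free of $N$ only to the extent that $L,C,V,\Delta$ are.
- The dependence on $m$ is not tight. For constant $m$, the second terms of the upper and lower bounds differ by a factor $\tilde O(\epsilon^{-8/(m-2)})$.
- Theorem 2 concerns the problem class and the single-use samples of Section 2.2. It does not address a particular architecture.

## 6 Related Work

Historical embeddings for all nodes are used by Chen et al. (2018) and Fey et al. (2021). Cong et al. (2021) and Shi et al. (2023) also track backward quantities, as we do. Caching frequently used nodes and prefetching mini-batches are established systems techniques; see NeutronOrch (2023) and RapidGNN (2025). The closest work is SpSC, which posed the problem of SCO with a graph-independent buffer. We know of no earlier matching bounds for that problem.

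Multi-level SCO was studied by Yang et al. (2019), and later by Chen et al. (2021), Zhang & Xiao (2021) and Jiang et al. (2022a). Jiang et al. (2026) obtain $O(\epsilon^{-4})$ without mean-square smoothness. Block-wise methods update few rows per step but store all of them (Wang & Yang, 2022; Jiang et al., 2022b). Our update (5) is the STORM estimator of Cutkosky & Orabona (2019). The sum in (3) is a sampled Neumann series, as in Agarwal et al. (2017).

The correction (4) follows randomized multilevel Monte Carlo (Blanchet & Glynn, 2015; Levy et al., 2020; Hu et al., 2021). Şen et al. (2026) developed recursive gradient estimators of this type for any depth. Our case $t=1$ is close to their method, and we do not claim its rate as new. For two levels, He & Kasiviswanathan (2023) go below $\epsilon^{-4}$ by using higher derivatives. Our contribution is the gain of $t^2$ under first-order smoothness. It comes from the split into heavy and light nodes and from the shared generator.

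Our lower bound uses the chain of Carmon et al. (2020) and adapts the way Arjevani et al. (2023) hide its next link. Dividing time into intervals goes back to Borodin & Cook (1982), and our encoding argument is in the style of Gennaro & Trevisan (2000). Memory–query trade-offs for convex optimization appear in Marsden et al. (2022) and Menart et al. (2026).

## 7 Conclusion

A buffer of $\tilde O(t)$ chunks divides the $\epsilon^{-4}$ cost of sampling-based GNN training by about $t^2$, until the optimal cost $\epsilon^{-3}$ is reached. PreSC achieves this by storing the rows of frequently sampled nodes and the rows that pending samples will need. For node sets of logarithmic size, no eviction rule improves the trade-off by more than logarithmic factors. The exact dependence on $m$ remains open.

## 8 Appendix

### 8.1 Proof of Theorem 1

We use the following inequality repeatedly. If each row of a random array $Y$ is nonzero with probability at most $p$, then Cauchy–Schwarz, applied row by row, gives

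$$\|\mathbb EY\|^2\le p\,\mathbb E\|Y\|^2.\tag{10}$$

Take $Y$ to be the light part of $f^{(l)}_\xi(x)$, for which $p\le1/2$. Since $\mathbb E\|Y\|^2\le V^2+\|\mathbb EY\|^2$, we obtain

$$\|Qf^{(l)}(x)\|\le V,\qquad \mathbb E\|Qf^{(l)}_\xi(x)\|^2\le2V^2.\tag{11}$$

This is why no boundedness assumption on the features is needed.

#### 8.1.1 Supporting Lemmas

**Lemma 3.** *For two arguments $(\theta,z)$ and $(\theta',z')$, put*

$$\mathsf d^2=\|\theta-\theta'\|^2+\|P(z-z')\|^2+t^{-1}\|Q(z-z')\|^2.$$

*(a) At every argument, $\mathbb E\|\psi_\omega-G\|^2\le c$ and $\mathbb E\|Q\psi_\omega\|^2\le c$.*

*(b) $\mathbb E\|\psi_\omega(\theta,z)-\psi_\omega(\theta',z')\|^2\le c\,\mathsf d^2$.*

*(c) The map $\psi_\omega$ reads light rows only in $I(\xi)$, and $Q\psi_\omega$ is supported on the union of the $T+1$ node sets of $\omega$. Moreover, $\|QG\|^2\le c/t$ and $\|QG(\theta,z)-QG(\theta',z')\|^2\le c\,\mathsf d^2/t$.*

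*(d) $z^n=z^\star$. For $s\le n$, the map $z^s$ is $c$-Lipschitz and $Qz^s$ is $(c/\sqrt t)$-Lipschitz. In particular, $\nabla F$ is $c$-Lipschitz.*

*Proof.* Write $r_\xi=\phi_\xi(\theta,\bar h)+e_\xi$.

The feature blocks of $\phi_\xi(\theta,\bar h)$ have variance at most $V^2$, and their light parts obey (11). They are $C$-Lipschitz in mean square, as one sees by integrating Assumption 2 along a segment. The remaining blocks are sums of sampled gradients applied to vectors of norm at most $D$. By Assumptions 1 and 2, they have second moment at most $c$ and are $c$-Lipschitz in mean square in $(\theta,h)$.

Suppressing layer indices, the blocks of $e_\xi$ are sums of components of

$$\int_0^1\big[\nabla_yf_\xi(\theta,h_y+\tau\bar a_y)-\nabla_yf_\xi(\theta,h_y)\big]^\top\bar a_y\,d\tau
\quad\text{and}\quad
\big[\nabla f_\xi(\theta,h_y+\bar a_y)-\nabla f_\xi(\theta,h_y)\big](\bar h_\lambda+\bar a_\lambda).$$

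At the loss layer the last vector is $1$.

Condition on $I(\xi)$, so that $\bar a$ is deterministic. By Assumption 1, each bracket has root mean square at most $LD$ and is $c$-Lipschitz in mean square in $(\theta,h,\bar a)$. The vector that it multiplies has norm at most $2D$ and is Lipschitz in the same variables. Projections are nonexpansive, so $\mathbb E\|e_\xi\|^2\le c$ and

$$\mathbb E\big[\|e_\xi-e'_\xi\|^2\mid I(\xi)\big]\le c\big(\|\theta-\theta'\|^2+\|h-h'\|^2+\|(a-a')|_{I(\xi)}\|^2\big).$$

The last squared norm has expectation at most $\|a-a'\|^2/(2t)$. Thus (a) and (b) hold with $r_\xi$ in place of $\psi_\omega$ and $\mathbb Er_\xi$ in place of $G$.

Next, we have $A_\zeta=A_\zeta Q$ and

$$\mathbb E\|A_\zeta\|^2\le c,\qquad \mathbb E\|A_\zeta(\theta,h)-A_\zeta(\theta',h')\|^2\le c\,\mathsf d^2.$$

The factors of $A_{\zeta_i}\cdots A_{\zeta_1}(Qr_\xi)$ are independent and have second moments at most $c$. This proves (a). Changing one factor at a time proves (b).

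The statements on supports in (c) follow from (3). A light node lies in the union with probability at most $(T+1)/(2t)$. The two bounds in (c) then follow from (10), (a) and (b).

For (d), let $\bar A=\mathbb EA_\zeta$. This map sends $y^{(l)}$ to $y^{(l+1)}$, sends $\lambda^{(l)}$ to $\lambda^{(l-1)}$ and $g$, and annihilates $y^{(T)}$ and $g$. Hence $\bar A^{T+1}=0$, and independence gives

$$G=(\mathrm{Id}-\bar A)^{-1}\mathbb Er_\xi,\qquad\text{that is,}\qquad G=\mathbb Er_\xi+\bar AG.$$

By induction over the blocks, the second identity shows that each block of $G$ depends only on earlier blocks of $z$.

At $z^\star$ the projections onto balls have no effect, because of (11) and $\|\lambda^{(l)}\|\le C^{T+1-l}$. By sparsity, restricting $a$ to $I(\xi)$ changes neither $\phi_\xi$ nor $A_\xi a$. So $\mathbb Er_\xi=z^\star-\bar Az^\star$, and $G(\theta,z^\star)=z^\star$. It follows by induction that the first $s$ blocks of $z^s$ and $z^\star$ agree. The Lipschitz bounds follow from (b) and (c) by induction on $s$. ∎

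**Lemma 4.** *For a fixed anchor, the successive outputs of a stage-$s$ generator are i.i.d. with the packet law of Section 3. Its first $x$ outputs require at most $2x+2stb$ bundles in expectation.*

*Proof.* We use induction on $s$. The copies of $X^{s-1}$ are i.i.d., and they are independent of the generator's own draws.

Consider one refill, and condition on $j$ and $\omega_1,\dots,\omega_t$. A copy $X$ is supported on at most $(T+1)m$ light nodes, so its list in step 4 has at most $\chi$ entries. The triples $(X,\sigma,\iota)$ form a Poisson process with intensity

$$B_j\cdot\mathrm{law}(X,\sigma)\otimes(\text{counting measure on }\{1,\dots,\chi\}).$$

The sets of triples assigned to different slots are disjoint. Restrictions of a Poisson process to disjoint sets are independent Poisson processes (Kingman, 1993).

For every $X$ with $X|_{I(\xi_i)}\ne0$, exactly one label sends it to slot $i$. So slot $i$ receives a Poisson process with intensity $B_j\cdot\mathrm{law}(X,\sigma)$, restricted to such $X$. The other $X$ would contribute zero to that slot. Hence the pairs $(U_i,U_i')$ are conditionally independent, and each has the required law, which depends only on $j$ and $\omega_i$. Given $j$, the $t$ packets are therefore i.i.d.

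Now condition on the whole sequence of indices drawn in step 1. This fixes the schedule of refills. Different refills use independent draws and disjoint segments of the i.i.d. input sequence, and the segment lengths are independent of that sequence. So the refills are independent. Since the indices are i.i.d. with law $\pi$, the first claim follows.

For the cost, note that $tp_v\le1$ for light $v$. For $k\ge2$,

$$\Pr(\ell\ge k)\le\sum_{v\text{ light}}\frac{(tp_v)^k}{k!}\le mt\,2^{1-k}.$$

Thus $\mathbb E\ell\le\log_2(8mt)$ and $\mathbb E\chi\le\mu$.

In $x$ requests, queue $j$ is refilled at most $x\pi_j/t+1$ times in expectation. The generator itself therefore draws at most $x+Jt$ bundles in expectation. The number $x'$ of requests to its private generator is independent of that generator, and

$$\mathbb Ex'\le\mu\sum_{j=1}^J\Big(\frac{x\pi_j}t+1\Big)B_j\le\frac x2+\frac{tb}2,$$

where we used $\pi_j\le2^{1-j}$. By induction, the total is at most $x+Jt+2\mathbb Ex'+2(s-1)tb\le2x+2stb$. ∎

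**Lemma 5.** *Fix an anchor and let $\bar X^s=\mathbb EX^s$. For a stage-$s$ packet with $1\le s\le n$, and for every $\theta$ and heavy part $h$,*

$$\mathbb E\|\delta_\Pi(\theta,h)\|^2\le c\bar\nu,\qquad \big\|G(\theta,h)+\mathbb E\delta_\Pi(\theta,h)-G(\theta,h+\bar X^{s-1})\big\|^2\le\frac{c\bar\nu}b.\tag{12}$$

*For $0\le s<n$, we have $\|\bar X^s\|^2\le c/t$ and*

$$t\,\|\bar X^s-Qz^s(\tilde\theta)\|^2\le c\Big(\frac{\bar\nu}b+\sum_{i<s}\|\tilde h^i-Pz^i(\tilde\theta)\|^2\Big).\tag{13}$$

*Proof.* Put $w_s=\mathbb E\|X^s\|^2$. By Lemma 3(c), we may omit the restriction of $U$ and $U'$ to $I(\xi)$. They are then independent of $\omega$.

Let $Y_j$ have the law of the unrestricted $U$ given $j$, and let $Y_0=0$. By Poisson thinning, $U'$ has the law of $Y_{j-1}$ given $j$. For $j\ge1$, the compound Poisson formulas give

$$\mathbb EY_j=\bar X^{s-1},\qquad \mathbb E\|Y_j-\bar X^{s-1}\|^2=w_{s-1}/B_j.$$

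For $j=0$, inequality (10) and $B_0\le t$ give $\|Y_0-\bar X^{s-1}\|^2\le cw_{s-1}/B_0$. Hence $\mathbb E[\|U-U'\|^2\mid j]\le cw_{s-1}/B_j$ for every $j\ge1$. By Lemma 3(b),

$$\mathbb E\|\delta_\Pi\|^2\le c\sum_{j=1}^J\frac{w_{s-1}}{\pi_j\,t\,B_j}\le c\nu w_{s-1}.$$

Together with Lemma 3(a), this gives $w_s\le c(1+\nu w_{s-1})$. Since $w_0=0$, we get $w_s\le c(1+\nu)^{2T-1}$ for $s\le2T$. This proves the first bound in (12).

The expectation over $j$ telescopes:

$$G(\theta,h)+\mathbb E\delta_\Pi(\theta,h)=\mathbb E\,G(\theta,h+Y_J).\tag{14}$$

By Lemma 3(b), the squared distance of (14) from $G(\theta,h+\bar X^{s-1})$ is at most $cw_{s-1}/(tB_J)\le c\bar\nu/b$. This proves the second bound.

Finally, (14) gives $\bar X^s=\mathbb E\,QG(\tilde\theta,\tilde h^{s-1}+Y_J)$. Lemma 3(c) yields $\|\bar X^s\|^2\le c/t$ and

$$t\|\bar X^s-Qz^s(\tilde\theta)\|^2\le c\Big(\|\tilde h^{s-1}-Pz^{s-1}(\tilde\theta)\|^2+\frac1t\|\bar X^{s-1}-Qz^{s-1}(\tilde\theta)\|^2+\frac{\bar\nu}b\Big).$$

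Induction from $\bar X^0=z^0=0$ proves (13). ∎

#### 8.1.2 Remaining Steps for Theorem 1

Define

$$e^s_k=\mathbb E\|h^s_k-Pz^s(\theta_k)\|^2,\qquad \mathcal E_s=\sum_{k<K}e^s_k,\qquad \mathcal M=\sum_{k<K}\mathbb E\|\theta_{k+1}-\theta_k\|^2.$$

These quantities are finite, by Lemmas 3 and 5 and induction over the updates. Put $\mathcal B=1+\mathcal M+K/b^2+K\bar\nu/b$. We prove by induction on $s$ that $\mathcal E_s\le c\mathcal B$, with $c$ independent of $\alpha$. The base case is $\mathcal E_0=0$.

*The moving average.* Let $\varepsilon_k=u^s_k-PG(\theta_k,h^{s-1}_k)$. Let $Z$ and $Z'$ be the errors $\hat\psi-PG$ of the batch of iteration $k$, at the current and the previous argument respectively. Then (5) reads

$$\varepsilon_k=(1-1/b)\varepsilon_{k-1}+Z/b+(1-1/b)(Z-Z').$$

The batch is fresh, so Lemma 3(a,b) gives $\mathbb E\|\varepsilon_0\|^2\le c/b$ and

$$\mathbb E\|\varepsilon_k\|^2\le\Big(1-\frac1b\Big)\mathbb E\|\varepsilon_{k-1}\|^2+\frac c{b^3}+\frac cb\,\mathbb E\big[\|\theta_k-\theta_{k-1}\|^2+\|h^{s-1}_k-h^{s-1}_{k-1}\|^2\big].$$

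By Lemma 3(d),

$$\mathbb E\|h^{s-1}_k-h^{s-1}_{k-1}\|^2\le c\big(e^{s-1}_k+e^{s-1}_{k-1}+\mathbb E\|\theta_k-\theta_{k-1}\|^2\big).$$

Summing over $k$ gives

$$\sum_{k<K}\mathbb E\|\varepsilon_k\|^2\le c\big(1+K/b^2+\mathcal M+\mathcal E_{s-1}\big)\le c\mathcal B.\tag{15}$$

*The correction.* Condition on the history before the current epoch, which fixes the anchor. We do not condition on the contents of the queues. The pair $(\theta_k,h^{s-1}_k)$ is determined by earlier batches and earlier delivered packets. By Lemma 4, the $b$ packets in (6) are i.i.d. and independent of this pair.

We split $h^s_k-Pz^s(\theta_k)$ into four parts: $\varepsilon_k$, the sampling error of $\hat\delta$, the heavy part of the bias in (12), and

$$P\big[G(\theta_k,h^{s-1}_k+\bar X^{s-1})-G(\theta_k,z^{s-1}(\theta_k))\big].$$

Here $\bar X^{s-1}$ refers to the current anchor. By (12) and Lemma 3(b),

$$e^s_k\le c\Big(\mathbb E\|\varepsilon_k\|^2+\frac{\bar\nu}b+e^{s-1}_k+\Upsilon_k\Big),\qquad \Upsilon_k=\frac1t\,\mathbb E\|\bar X^{s-1}-Qz^{s-1}(\theta_k)\|^2.\tag{16}$$

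*The age of the anchor.* In the first epoch, Lemmas 3(c) and 5 give $\Upsilon_k\le c/t^2$. These terms sum to at most $c$.

In a later epoch, let $k'$ be the iteration that supplied the anchor, so that $k-t\le k'<k$. By (13) and the Lipschitz bound on $Qz^{s-1}$,

$$\Upsilon_k\le\frac c{t^2}\Big(\frac{\bar\nu}b+\sum_{i<s-1}e^i_{k'}+\mathbb E\|\theta_k-\theta_{k'}\|^2\Big).$$

Each $k'$ serves at most $t$ iterations, and

$$\|\theta_k-\theta_{k'}\|^2\le t\sum_{i=k'}^{k-1}\|\theta_{i+1}-\theta_i\|^2.$$

Thus $\sum_k\mathbb E\|\theta_k-\theta_{k'}\|^2\le t^2\mathcal M$, and the induction hypothesis gives $\sum_k\Upsilon_k\le c\mathcal B$. With (15) and (16), this completes the induction.

*Descent.* Let $L_F\le c$ be a Lipschitz constant of $\nabla F$, and write $\mathcal E_n\le c_*\mathcal B$. Take $\alpha=\min\{1/(2L_F),(2c_*)^{-1/2}\}$. Smoothness gives

$$F(\theta_{k+1})\le F(\theta_k)-\frac\alpha2\|\nabla F(\theta_k)\|^2-\frac1{4\alpha}\|\theta_{k+1}-\theta_k\|^2+\frac\alpha2\|g_k-\nabla F(\theta_k)\|^2.$$

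Since $z^n=z^\star$, we have $\mathbb E\|g_k-\nabla F(\theta_k)\|^2\le e^n_k$. Summing over $k$,

$$\frac\alpha2\sum_{k<K}\mathbb E\|\nabla F(\theta_k)\|^2\le\Delta-\frac{\mathcal M}{4\alpha}+\frac{\alpha c_*}2\mathcal B\le\Delta+\frac{\alpha c_*}2\Big(1+\frac K{b^2}+\frac{K\bar\nu}b\Big).$$

This proves (7).

In one epoch, each stage uses at most $tb$ fresh bundles and $tb$ packets. By Lemma 4, an epoch costs at most $ctb$ samples in expectation. There are $\lceil K/t\rceil$ epochs, which gives the sample bound. The memory bound was proved in Section 4. ∎

### 8.2 Proof of Theorem 2

The hard objective is a long chain whose links must be discovered one at a time. A sample reveals a link only if the query contains good approximations of all the rows that the sample reads. These rows are random and are rarely delivered by the first layer. An algorithm that cannot store them must keep waiting for new deliveries.

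All constants in this section are absolute. For each term of (9), we choose a budget $S\le\epsilon^{-4}$ and a random instance. We show that an algorithm stopped at $S$ samples has $\|\nabla F\|>2\epsilon$ with probability at least $0.9$.

This suffices. By Markov's inequality, an algorithm with expected cost at most $S/4$ then has $\|\nabla F\|>2\epsilon$ with probability at least $0.65$. So $\mathbb E\|\nabla F\|^2>\epsilon^2$ on some instance.

#### 8.2.1 Supporting Lemmas

Let $\Psi(x)=0$ for $x\le1/2$ and $\Psi(x)=\exp(1-(2x-1)^{-2})$ otherwise. Let $\Phi(x)=\sqrt e\int_{-\infty}^xe^{-u^2/2}du$. For $x\in\mathbb R^H$, with $x_0=1$, define

$$\bar F(x)=\sum_{j=1}^H\varphi_j(x),\qquad \varphi_j(x)=\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j).$$

We use the following facts from Carmon et al. (2020, Lemmas 1–3).

- $\Psi$, $\Phi$ and their first two derivatives are bounded.
- $\bar F(0)-\inf\bar F\le12H$, $\|\nabla\bar F\|\le23\sqrt H$, and $\nabla\bar F$ is $O(1)$-Lipschitz.
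- If $|x_H|<1$, then some $j$ has $|x_j|<1$ and $|\partial_j\bar F(x)|>1$.

Fix a smooth $\eta:\mathbb R\to[0,1]$ with $\eta(0)=1$ that vanishes on $[1/16,\infty)$. For a closed convex set $\mathcal K$, the function $\eta(\mathrm{dist}(x,\mathcal K)^2)$ has an $O(1)$-bounded and $O(1)$-Lipschitz gradient. Indeed, this gradient is the bounded Lipschitz map $u\mapsto2\eta'(\|u\|^2)u$ composed with the nonexpansive map $x\mapsto x-\mathrm{proj}_{\mathcal K}x$. Define

$$\Theta_j(x)=\eta\Big(\sum_{i\ge j}(|x_i|-1/4)_+^2\Big),\qquad \Xi=\sum_{j=1}^H\Theta_j\varphi_j.$$

Let $O$ be a uniformly random $d\times H$ matrix with orthonormal columns $o_1,\dots,o_H$. With $R=240\sqrt H$, define for $w\in\mathbb R^d$

$$\rho(w)=\frac w{\sqrt{1+\|w\|^2/R^2}},\qquad x(w)=O^\top\rho(w),$$

$$\hat F(w)=\bar F(x(w))+\frac R5\sqrt{R^2+\|w\|^2},\qquad \hat\Xi(w)=\Xi(x(w)).$$

**Lemma 6.** *(a) The gradients of $\hat F$ and $\hat\Xi$ are $O(1)$-Lipschitz. Also $|\hat\Xi|$ and $\|\nabla\hat\Xi\|$ are $O(1)$, $\|\nabla\hat F\|\le71\sqrt H$, and $\hat F(0)-\inf\hat F\le12H$.*

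*(b) If $|x_H(w)|<1$, then $\|\nabla\hat F(w)\|>1/2$.*

*(c) For $0\le k<H$, on the open set $\{|x_i|<1/4\text{ for all }i>k\}$, the function $\bar F-\Xi$ depends only on $x_1,\dots,x_k$, and $\Xi$ depends only on $x_1,\dots,x_{k+1}$.*

*Proof.* (a) Each $\Theta_j\varphi_j$ is bounded and has a bounded Lipschitz gradient. It vanishes, together with its gradient, outside the set

$$\{|x_{j-1}|>1/2,\ |x_i|<1/2\text{ for all }i\ge j\}.$$

These sets are disjoint for different $j$. So at most one term matters at a point, and at most two at a pair of points. Hence $\Xi$ has the same properties.

We have $\nabla\rho=\varsigma\,(\mathrm{Id}-\rho\rho^\top/R^2)$, where $\varsigma=\sqrt{1-\|\rho\|^2/R^2}$. This matrix has norm at most $1$ and is $(3/R)$-Lipschitz in $w$. The claims now follow from the chain rule, from the identity

$$\nabla\hat F=\nabla\rho\;O\,\nabla\bar F+\rho/5,$$

and from the fact that the last term of $\hat F$ is minimal at $0$.

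(b) If $\|\rho\|\ge R/2$, then $\|\nabla\hat F\|\ge24\sqrt H-23\sqrt H\ge1$. Otherwise $\varsigma\ge\sqrt3/2$. Choose $j$ with $|x_j|<1$ and $|\partial_j\bar F|>1$. Then

$$|\langle o_j,\nabla\hat F\rangle|\ge\frac{\sqrt3}2\Big(1-\frac{120\cdot23}{240^2}\Big)-\frac15>\frac12.$$

(c) On this set, $\Theta_j=1$ for $j>k$ and $\varphi_j=0$ for $j>k+1$. Moreover, no $\Theta_j$ depends on the coordinates beyond $k$. ∎

Put $\gamma=4\epsilon$. For $\tau\in\{1,\gamma\}$, let $H=\lfloor1/(\gamma\tau)\rfloor$ and $\theta_0=0$. Both of our instances have a first layer that does not depend on $\theta$, and the sampled loss

$$f^{(2)}_\xi(\theta,y)=\gamma\tau\big[\hat F(\theta/\tau)+(\Gamma_\xi(y)-1)\,\hat\Xi(\theta/\tau)\big].\tag{17}$$

The *gate* $\Gamma_\xi\ge0$ is differentiable and satisfies $\mathbb E\Gamma_\xi(y^{(1)})=1$ at the exact features. The gate and the first layer are independent of $O$. Hence $F(\theta)=\gamma\tau\hat F(\theta/\tau)$ and $\Delta\le12$.

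A call is *open* if the gate is nonzero at one of its query points, and *closed* otherwise. In a closed call the gradient of the gate also vanishes, because $\Gamma_\xi\ge0$.

**Lemma 7.** *For any algorithm that makes at most $S\le\epsilon^{-4}$ calls, the probability that it makes fewer than $H$ open calls and outputs a point with $\|\nabla F\|\le2\epsilon$ is at most $0.01$.*

*Proof.* Fix all randomness except $O$. Consider a modified run. After $k<H$ open calls, it answers a closed call with the columns $o_i$, $i>k$, replaced by zero. It answers an open call with the columns $i>k+1$ replaced by zero. We stop it at the $H$-th open call, and we treat the output as one more query.

In the modified run, the event that a given query is made after exactly $k$ open calls is determined by $o_1,\dots,o_k$. On that event, so is the query point $\theta$. Given these columns, each $o_i$ with $i>k$ is uniform on the unit sphere of a subspace of dimension at least $d-H$. Since $\|\rho\|\le R$, concentration on the sphere gives

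$$\Pr\big(|\langle o_i,\rho(\theta/\tau)\rangle|\ge1/4\ \big|\ o_1,\dots,o_k\big)\le2\exp\Big(-\frac{d-H}{32R^2}\Big)\le2e^{-\Omega(1/\epsilon)}.$$

There are at most $(3S+1)H^2$ choices of the query, $k$ and $i$. For small $\epsilon$, with probability at least $0.99$, none of these events occurs.

In that case Lemma 6(c) shows, by induction over the calls, that the true and modified runs agree. An output made after fewer than $H$ open calls then has $|x_H|<1/4$. By Lemma 6(b), its gradient norm exceeds $\gamma/2=2\epsilon$. ∎

#### 8.2.2 Remaining Steps for Theorem 2

*The first term.* We follow Arjevani et al. (2023). Take $\tau=1$, a zero first layer and empty node sets. Let $\Gamma_\xi=\gamma^{-2}$ with probability $\gamma^2$, and $\Gamma_\xi=0$ otherwise. Since $\gamma^2\mathbb E\Gamma_\xi^2=1$, Lemma 6(a) gives Assumptions 1–4 with absolute constants.

Let $S=\lfloor H/(20\gamma^2)\rfloor\asymp\epsilon^{-3}$. By Markov's inequality, with probability at least $0.95$, fewer than $H$ of the first $S$ samples have a nonzero gate. Lemma 7 gives the first term of (9).

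*The instance for the second term.* Take $\tau=\gamma$ and

$$q=8M+16,\qquad N=q\big\lceil(100\epsilon^{-4})^{1/(m-2)}\big\rceil,\qquad S=\Big\lfloor\frac H{400N^2\gamma^2}\Big\rfloor.$$

The second term of (9) has order $\epsilon^{-4}/N^2$. If $N\gamma>1$, it is $O(\epsilon^{-2})$ and the first term already covers it. So assume $N\gamma\le1$. Then $S\asymp\epsilon^{-4}/N^2$, $S\le\epsilon^{-4}$ and $q\le H$.

Give each node $v$ an independent uniform *key* $\kappa_v\in\{\pm d^{-1/2}\}^d$. A sample consists of three independent parts:

- a uniform node $v_0$;
- a bit that equals $1$ with probability $N^2\gamma^2$;
- the set $\mathcal R$ of nodes obtained in $m-1$ independent uniform draws.

Its node set is $\mathcal R\cup\{v_0\}$. If the bit is $0$, then $f^{(1)}_\xi=0$. If the bit is $1$, the only nonzero row of $f^{(1)}_\xi$ is row $v_0$, which equals $\kappa_{v_0}/(N\gamma)$. In that case a call to the sample *delivers* $v_0$.

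Thus $\mathbb E\|f^{(1)}_\xi\|^2=1$ and $y^{(1)}_v=\gamma\kappa_v$. The gate is

$$\Gamma_\xi(y)=\eta\Big(\sum_{v\in\mathcal R}\|y_v/\gamma-\kappa_v\|^2\Big),$$

which equals $1$ at $y^{(1)}$. By Lemma 6(a), the loss (17) is $\gamma^2$ times a function of $(\theta/\gamma,y/\gamma)$ whose gradient is $O(1)$-Lipschitz and has norm $O(\sqrt H)$. So Assumptions 1–4 hold with absolute constants. Here every sample is individually smooth, as SpSC assumes.

A call *matches* $v$ if one of its query points has $\|y_v/\gamma-\kappa_v\|<1/4$. An open call matches all of $\mathcal R$. A node is *recalled* in an interval of calls if it is matched there, and no call of the interval before its first match delivers it.

We show that each of the following three events has probability at least $0.99$.

*(i) Fewer than $H/4$ of the $S$ samples have bit $1$.* The expected number is at most $H/400$, so Markov's inequality applies.

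*(ii) For any $q$ distinct samples among the $S$, the union of their sets $\mathcal R$ has more than $q$ nodes.* The probability of failure is at most

$$\binom NqS^q\Big(\frac qN\Big)^{(m-1)q}\le\Big(eS\Big(\frac qN\Big)^{m-2}\Big)^q\le\Big(\frac e{100}\Big)^q<0.01.$$

*(iii) In every interval of calls, fewer than $q/2$ nodes are recalled.*

Consider first an $M$-row algorithm. A matched node must be resident, since keys have norm $1$. The gradient of the loss has nonzero rows only in an open call, and only in $\mathcal R$, whose nodes are then already resident. So a nonresident node can enter only by delivery. Every recalled node was therefore resident at the start of the interval, and there are at most $M<q/2$ of them.

Now consider an $Md$-bit algorithm. Fix all randomness except the keys. Fix also a starting call and a memory state, and run the algorithm from that state up to call $S$. We count the key assignments for which this run recalls at least $k=q/2$ nodes.

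Two keys that match the same row are at distance less than $1/2$, so their inner product exceeds $7/8$. By Hoeffding's inequality, at most $2^de^{-49d/128}\le2^{d/2}$ keys match any given row.

We encode an assignment by the following data:

- the first $k$ recalled nodes, each with the call and query point of its first match;
- the other $N-k$ keys;
- for each listed node, the index of its key among those that match the indicated row.

A decoder can replay the run. At each call it computes the queries and recovers the listed keys attached to that call. A listed key that is still unknown is neither matched nor delivered in this call, by the definition of recall. If $\mathcal R$ contains such a node, the call is closed. Otherwise all keys in $\mathcal R$ are known. In both cases the decoder can compute the answer and continue, so it recovers every key.

The encoding is therefore injective. For small $\epsilon$ we have $3SN\le2^{d/4}$, so the probability of $k$ recalls is at most

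$$\big(3SN\,2^{-d/2}\big)^k\le2^{-dk/4}=2^{-(M+2)d}.$$

A union bound over the $S$ starting calls and the $2^{Md}$ memory states proves (iii).

*Conclusion.* Suppose that (i)–(iii) hold and that there are at least $H$ open calls. Form $\lfloor H/q\rfloor$ disjoint intervals with $q$ open calls each. Distinct calls use distinct samples, so by (ii) each interval matches more than $q$ nodes. By (iii), each interval then contains more than $q/2$ deliveries. The total exceeds $\lfloor H/q\rfloor q/2\ge H/4$, which contradicts (i).

So with probability at least $0.97$ there are fewer than $H$ open calls. By Lemma 7, the output has $\|\nabla F\|>2\epsilon$ with probability at least $0.96$. This gives the second term of (9). The larger of the two terms is at least half their sum, which completes the proof. ∎
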